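\documentclass[10pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\A}{\mathtt{A}}
\newcommand{\B}{\mathtt{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\up}{\succeq_{\uparrow}}
\newcommand{\dn}{\succeq_{\downarrow}}

\begin{document}
\title{How Long Can a Wandering Agent Look Fixed?\\ Worst-Case Time Scales in Populations of Coordinators and Anticoordinators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A well-mixed population of coordinators and anticoordinators who best respond one at a time can end up oscillating in a minimal invariant set. There, some agents are fixed, and the others wander between the two strategies. We ask how long a wandering agent can pass for a fixed one. We show that, with $n$ agents, a suitable activation sequence makes any wandering agent switch within $n^2+10n$ steps, and that $n^2-O(n^{3/2})$ steps can be necessary. When agents are activated uniformly at random and belong to at most $k$ types, the worst-case expected wait is $k^{(1+o(1))n^2}$ as $k\to\infty$, uniformly in $n\geq k$. The wait is therefore $n^{(1+o(1))n^2}$ for unrestricted thresholds. It is $e^{\Theta(n^2)}$ for every sufficiently large fixed number of types, although the type counts then take only polynomially many values. The same upper bounds hold for entering a minimal invariant set. For that problem, we construct populations that almost surely equilibrate, yet need $k^{(1/4-o(1))n^2}$ steps on average to do so. Thus, in the worst case, a simulation of exponential length can mistake wandering agents for fixed ones and a transient fluctuation for a permanent one.
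\end{abstract}

\section{Introduction}
A firm keeps its product line for decades and then drops it. A resident who never volunteered suddenly joins a campaign. It is tempting to attribute such changes to a shock or to new preferences, since an individual who was going to move under the old conditions would presumably have done so already. This reasoning assumes that a population reveals its possible behaviors within a reasonable time. We test the assumption in a simple setting, where \emph{coordinators} adopt an action once it is sufficiently popular and \emph{anticoordinators} adopt it while it is sufficiently rare. Everyone observes the whole population, and nobody makes mistakes.

Threshold models of collective behavior were popularized by Granovetter \cite{granovetter}. Under asynchronous updates, networks with only one of the two kinds of agents equilibrate \cite{pnas}. For mixtures, the equilibria of well-mixed populations are characterized in \cite{vanelli}, sufficient conditions for reaching an equilibrium on a network are given in \cite{arditti}, and synchronous updates are treated in \cite{grabisch}. Our starting point is the work of Ramazi and Roohi \cite{source}. They construct positively invariant sets of well-mixed populations by activating the agents in the order of their thresholds, and they divide the agents of such a set into \emph{fixed} and \emph{wandering} ones. The minimal invariant sets of their example, which are sink equilibria in the terminology of \cite{goemans}, are identified with the help of simulations. Aghaeeyan and Ramazi \cite{aghaeeyan} later used mean dynamics to show that fluctuations in the proportions vanish when a randomly activated population grows with fixed types and shares. These works describe the long run, but they do not say how long it takes for the wandering agents to reveal themselves.

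Time bounds are available in neighboring settings. In large two-action anonymous games with small influences, a best-reply process reaches an \emph{approximate} equilibrium in $O(n\log n)$ steps \cite{babichenko}. Lower bounds that are exponential in $n$ are known for concurrent updates in network coordination games \cite{penna}. They are also known for randomly activated ordinal opinion dynamics, even though short convergent activation sequences exist there \cite{hoefer}. For the model of \cite{source}, we are aware of neither a polynomial bound on the activation sequences needed with arbitrary thresholds nor a superexponential lower bound under random activation.

We determine the worst-case time scale of a population with $n$ agents and at most $k$ types. First, we prove that $n^2+10n$ well-chosen activations suffice to enter a minimal invariant set, and also to make any wandering agent of such a set switch. Second, we deduce that uniformly random activation achieves either goal in expected time at most $(Ck)^{n^2}$, where $C$ is an absolute constant. Third, we show that both bounds on wandering are sharp: $n^2-O(n^{3/2})$ activations can be necessary, and the expected wait can be $k^{(1-\epsilon)n^2}$ whenever $n\geq k\geq k_0(\epsilon)$. For $k=n$, a number of coordinators that depends only on $\epsilon$ is enough to cause this delay. Fourth, for the same range of $n$ and $k$, we give populations that equilibrate with probability one, but only after $k^{(1/4-\epsilon)n^2}$ steps on average. We do not determine the best constant in this last exponent.

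\section{Model}
We use the model of \cite{source}. Each of $n\geq2$ agents plays $\A$ or $\B$ and has a \emph{temper} $\tau\in[0,n-1]$. One agent is active at each time. An active coordinator chooses $\A$ exactly when at least $\tau$ of the others play $\A$. An active anticoordinator chooses $\A$ exactly when at most $\tau$ of the others do.

Call the total number $A$ of $\A$-players the \emph{level}. Define the \emph{pivot} $\pi$ of an agent as $\lceil\tau\rceil$ for a coordinator and $\lfloor\tau\rfloor+1$ for an anticoordinator. An active agent then switches exactly in the following cases:
\begin{equation}\label{rule}
\begin{array}{l|cc}
 & \B\to\A & \A\to\B\\ \hline
\text{coordinator} & A\geq\pi & A\leq\pi\\
\text{anticoordinator} & A<\pi & A>\pi
\end{array}
\end{equation}
An agent who would switch is \emph{unsatisfied}. Every integer pivot in $[1,n-1]$ comes from an admissible temper for either kind of agent. Our lower bounds use only such pivots, and our upper bounds hold for arbitrary integer pivots. Rule \eqref{rule} is preserved if we exchange $\A$ and $\B$ and replace each pivot $\pi$ with $n-\pi$. Every statement therefore has a \emph{mirror image}.

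Agents of the same kind and pivot form a \emph{type}. A \emph{state} lists the strategies of all agents, and a \emph{relabeling} permutes agents within types. A \emph{path} is a sequence of switches allowed by \eqref{rule}, and its length is the number of switches. A \emph{run} is a path whose switches all have the same direction.

A \emph{minimal invariant set} is a nonempty set of states that no path leaves and that is minimal with this property. Its states are reachable from one another and are called \emph{recurrent}. Some recurrent state is reachable from every state, and relabelings preserve recurrence. It follows that a state is recurrent exactly when its vector of type counts, which is the state variable of \cite{source}, is recurrent. An agent \emph{wanders} in a minimal invariant set $\cO$ if her strategy is not constant on $\cO$.

Under \emph{random activation}, the active agents are independent and uniformly distributed. For $k\leq n$, we define two worst-case times over all populations with $n$ agents and at most $k$ types:
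\begin{itemize}
\item $\cW(n,k)$ is the largest expected time until a given agent first switches, when the initial state lies in a minimal invariant set in which she wanders;
\item $\cE(n,k)$ is the largest expected time until a recurrent state is reached from an arbitrary initial state.
\end{itemize}

\section{Example and intuition}
\begin{example}\label{ex}
Take eight anticoordinators with pivots $1,\ldots,8$ and two coordinators with pivots $4$ and $5$. Initially, only the anticoordinators with pivots $5,\ldots,8$ play $\A$. Table \ref{tab} describes a path of nine runs. In each run, the listed anticoordinators switch first. The two coordinators follow, in ascending order of pivots on the way up and in descending order on the way down. The anticoordinator with pivot $1$ is satisfied until the eighth run ends.
\end{example}

\begin{table}[ht]
\centering
\caption{An oscillation of growing amplitude}\label{tab}
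\begin{tabular}{|c|c|c|c|}
\hline
Run & Switch to & Pivots of the anticoordinators, in order & Level\\ \hline
1 & $\A$ & none & $4\to6$\\
2 & $\B$ & $5$ & $6\to3$\\
3 & $\A$ & $4,5$ & $3\to7$\\
4 & $\B$ & $6,5,4$ & $7\to2$\\
5 & $\A$ & $3,\ldots,6$ & $2\to8$\\
6 & $\B$ & $7,\ldots,3$ & $8\to1$\\
7 & $\A$ & $2,\ldots,7$ & $1\to9$\\
8 & $\B$ & $8,\ldots,2$ & $9\to0$\\
9 & $\A$ & $1,\ldots,8$ & $0\to10$\\ \hline
\end{tabular}
\end{table}

The anticoordinators form a ladder of evenly spaced thresholds, like the coordinators in Granovetter's riot example \cite{granovetter}. Here the ladder behaves like a swing that the two coordinators push. Each run is one switch longer than the previous one, so the same pattern with $n$ agents takes about $n^2/2$ switches. The order within a run also matters. In the last run, for instance, all eight anticoordinators can switch only if they do so in ascending order. Random activation supplies the next agent of a prescribed order with probability $1/n$, which suggests a waiting time of $n^{\Theta(n^2)}$.

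Two difficulties separate this intuition from the results. In a general population, a high swing may recruit so many coordinators that the level cannot come back. A new oscillation must then be built elsewhere, and it may later absorb the old one. Section \ref{sec:upper} shows that these restarts do not increase the leading term $n^2$. In the other direction, a plain ladder grows twice as fast as the upper bound allows. Section \ref{sec:lower} slows it down by letting its two ends grow in turns, and proves that no activation sequence finds a shortcut.

\section{Upper bounds}\label{sec:upper}
\begin{theorem}\label{thm:upper}
The following statements hold for every population of $n$ agents.
\begin{enumerate}
\item From every state, a path of length at most $n^2+10n$ leads to a recurrent state.
\item If an agent wanders in a minimal invariant set $\cO$, then from every state of $\cO$ there is a path of length at most $n^2+10n$ along which she switches.
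\end{enumerate}
Moreover, there is an absolute constant $C$ such that $\cW(n,k),\cE(n,k)\leq(Ck)^{n^2}$ for all $k\leq n$.
\end{theorem}

Number the $c$ coordinators so that their pivots satisfy $\pi_1\leq\cdots\leq\pi_c$, and set $\pi_0=-\infty$, $\pi_{c+1}=+\infty$, and
\[
\theta_j=\pi_j-j+1 .
\]
For a set $S$ of anticoordinators, let $(i,S)$ be the state whose $\A$-players are coordinators $1,\ldots,i$ and the members of $S$. By \eqref{rule}, the switch from $(j-1,S)$ to $(j,S)$ is allowed exactly when $|S|\geq\theta_j$. The reverse switch is allowed exactly when $|S|<\theta_j$.

\subsection{Upward and downward sweeps}
We use one-directional versions of the ordered activation sequences of \cite{source}. Starting from $(p,S)$, activate each anticoordinator outside $S$ once, in ascending order of pivots, and denote the result by $(p,U_pS)$. Starting from $(q,T)$, activate each member of $T$ once, in descending order of pivots, and denote the result by $(q,D_qT)$. Ties are broken in a fixed way.

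Write $S_{\leq m}$ for the number of members of $S$ with pivot at most $m$, and similarly for the other inequalities. If $T=U_pS$, the level after all pivots up to $m$ have been processed is $p+T_{\leq m}+S_{>m}$. This observation and its mirror image give
\begin{align}
p+T_{\leq m}+S_{>m}&\geq m &&\text{if $T=U_pS$ omits an anticoordinator with pivot $m$},\label{skipU}\\
q+T_{<m}+S_{\geq m}&\leq m &&\text{if $S=D_qT$ contains an anticoordinator with pivot $m$}.\label{skipD}
\end{align}
Write $T'\up T$ if $T'_{\leq m}\geq T_{\leq m}$ for all $m$. This relation follows from $T'\supseteq T$ and implies $|T'|\geq|T|$. Its mirror image is $S'\dn S$, meaning $S'_{\geq m}\leq S_{\geq m}$ for all $m$.

\begin{lemma}\label{lem:mono}
Suppose that no member of $S$ has a pivot below $p+|S|$. If $p'\leq p$ and $S'\dn S$, then $U_{p'}S'\up U_pS$.
\end{lemma}
\begin{proof}
Let $T=U_pS$ and $T'=U_{p'}S'$. For $m<p+|S|$ we have $T_{\leq m}=0$. For $m\geq p+|S|$ we have $T_{\leq m}\leq m-p-S_{>m}$, because anticoordinators with pivots at most $m$ cannot raise the level above $m$. Hence \eqref{skipU} gives $T'_{\leq m}\geq T_{\leq m}$ whenever $T'$ omits an anticoordinator with pivot $m$. At every other $m$, the inequality is inherited from $m-1$.
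\end{proof}

The next lemma shows that when a pair of sweeps gains nothing, no other order of activation can do better. Its proof uses two partial-sum inequalities in the spirit of conditions $(\mathfrak L)$ and $(\mathfrak R)$ of \cite{source}.

\begin{lemma}\label{lem:cap}
Let $S=D_qT$ and $T'=U_pS$, and suppose that $|T'|\leq|T|$. Consider a path along which the number of $\A$-playing coordinators stays in $[p,q]$. If the set $Z$ of $\A$-playing anticoordinators is initially $S$, then $|Z|\leq|T'|$ throughout.
\end{lemma}
\begin{proof}
We may assume that $T'$ omits some anticoordinator. Let $m$ be the largest pivot of such an agent. Let $m'$ be the smallest pivot above $m$ of a member of $S$, with $m'=\infty$ if there is none. We show that
\[
Z_{\leq m}\leq T'_{\leq m},\qquad Z_{\geq m'}\geq S_{\geq m'}
\]
hold throughout. Both hold initially. Since $T'$ contains every anticoordinator with pivot above $m$, the first inequality implies $|Z|\leq|T'|$ and $Z_{<m'}\leq T'_{<m'}$. For the same reason, $|T'|\leq|T|$ implies $T'_{<m'}\leq T_{<m'}$.

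Suppose that both inequalities hold. If the first is an equality, the level is at least $p+T'_{\leq m}+S_{>m}\geq m$ by \eqref{skipU}, so $Z_{\leq m}$ cannot increase. If the second is an equality and $m'<\infty$, the level is at most $q+T_{<m'}+S_{\geq m'}\leq m'$ by \eqref{skipD}, so $Z_{\geq m'}$ cannot decrease.
\end{proof}

\subsection{Reaching a core}
List the anticoordinators in descending order of their pivots $\nu_1\geq\nu_2\geq\cdots$. Let $\rho_i$ be the largest $y$ with $\nu_y\geq i+y$, or zero if there is none, and let $R_i$ consist of the first $\rho_i$ of them. Members of $R_i$ have pivots at least $i+\rho_i$, and the other anticoordinators have pivots at most $i+\rho_i$. Also,
\begin{equation}\label{rho}
\rho_i-1\leq\rho_{i+1}\leq\rho_i .
\end{equation}

\begin{lemma}\label{lem:rest}
Suppose that $i$ coordinators play $\A$, and let $Z$ be the set of $\A$-playing anticoordinators. If $|Z|>\rho_i$, all members of $Z\setminus R_i$ are unsatisfied. If $|Z|<\rho_i$, all members of $R_i\setminus Z$ are unsatisfied. At most $n-c$ switches of anticoordinators turn $Z$ into a relabeling of $R_i$, where all anticoordinators are satisfied. Finally, $|D_iT|\leq\rho_i\leq|U_iS|$ for all $S$ and $T$.
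\end{lemma}
\begin{proof}
The first two claims follow by comparing the pivots with $i+\rho_i$. The same comparison shows that when $|Z|=\rho_i$, every unsatisfied anticoordinator lies in the symmetric difference of $Z$ and $R_i$. So we can shrink this difference by one switch at a time until all anticoordinators are satisfied. At that point $|Z|=\rho_i$, and $Z$ differs from $R_i$ only in agents with pivot $i+\rho_i$. The last claim holds because $U_i$ leaves no unsatisfied $\B$-playing anticoordinator, and $D_i$ leaves no unsatisfied $\A$-playing one.
\end{proof}

A \emph{core} is a state at which every unsatisfied agent is a coordinator whose pivot equals the level. Up to relabeling, the cores are the states $(i,R_i)$ with $\pi_i\leq i+\rho_i\leq\pi_{i+1}$.

\begin{lemma}\label{lem:core}
From every state, a path of length at most $4n$ leads to a core.
\end{lemma}
\begin{proof}
First satisfy the anticoordinators. Then, as long as some $\B$-playing coordinator has a pivot below the level, let her switch. If this makes any anticoordinators unsatisfied, they play $\A$ and their pivot is the previous level. One switch then restores that level and satisfies them all. So no round of this phase lowers the level, and at its end all $\B$-playing coordinators have pivots at least the level.

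Next perform the mirror image of this phase. No round raises the level, and each coordinator who switches to $\B$ has a pivot above the level. The property obtained in the first phase therefore persists, and we end at a core. The length is at most $(n-c)+2c+2c$.
\end{proof}

\subsection{Growing an oscillation}
We record an oscillation by its bottom state $(p,S)$ and its top state $(q,T)$.

\begin{definition}
For $0\leq p\leq q\leq c$ and sets $S,T$ of anticoordinators, put
\[
l=p+|S|,\qquad u=q+|T|,\qquad y^-=|D_qT|,\qquad y^+=|U_pS| .
\]
The quadruple $(p,q,S,T)$ is a \emph{frame} if
\begin{itemize}
\item[(F1)] $y^-<\theta_j\leq y^+$ for $p<j\leq q$;
\item[(F2)] $U_pS\up T$ and $D_qT\dn S$;
\item[(F3)] $\pi_p\leq l\leq u\leq\pi_{q+1}$, and each of $S,T$ contains all anticoordinators with pivots above $u$ and none with pivots below $l$.
\end{itemize}
Its \emph{width} is $w=(q-p)+(y^+-y^-)$.
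\end{definition}

In a frame, $|S|$ and $|T|$ lie in $[y^-,y^+]$. The last property in (F3) holds for all four sets $S$, $T$, $U_pS$, and $D_qT$. A core $(i,R_i)$ gives the frame $(i,i,R_i,R_i)$ of width zero.

Call an index $j\in\{1,\ldots,c\}$ \emph{rising} if $\theta_j\leq\rho_j$ and \emph{falling} if $\theta_j>\rho_{j-1}$. These notions are mirror images, and no index is both. A list of frames is \emph{ascending} if every frame $P$ and its successor $Q$ satisfy
\begin{itemize}
\item[(L1)] $q_P<p_Q$ and $\theta_{p_Q}\leq|S_Q|$;
\item[(L2)] $\theta_j\leq y_P^+$ for $q_P<j\leq p_Q$;
\item[(L3)] if $j\in(q_P,p_Q]$ is rising, so is every index in $[j,p_Q]$.
\end{itemize}
A \emph{descending} list is the mirror image. Conditions (L1) and (F3) give $u_P\leq\pi_{p_Q}<l_Q$. Hence
\begin{equation}\label{nested}
\text{each of the four sets of $Q$ is contained in each of the four sets of $P$.}
\end{equation}
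In particular, $y_Q^+\leq y_P^-$. The widths in an ascending or descending list therefore sum to at most $c+(n-c)=n$.

We now describe a procedure that maintains such a list. Its appending and merging of frames is modeled on path-based search for strongly connected components \cite{gabow}. If the last frame is $(p,q,S,T)$, the population is either at $(p,S)$ \emph{facing up} or at $(q,T)$ \emph{facing down}. We start facing up with the single frame of a core. To describe a step, we may assume by symmetry that the list is ascending, and that we face up if it has only one frame.

When facing up, let $T'=U_pS$, and let $q'$ be the smallest index $q'\geq p$ with $\theta_{q'+1}>y^+$. By (F1), $q'\geq q$.
\begin{itemize}
\item \emph{Upward extension.} If no index in $(q,q']$ is rising, move through $(p,T')$ to $(q',T')$. Replace the last frame with $(p,q',S,T')$, and face down.
\item \emph{Jump.} Otherwise, let $i$ be the last index in the first block of consecutive rising indices above $q$. Move through $(p,T')$ and $(i,T')$ to $(i,R_i)$. Append the frame $(i,i,R_i,R_i)$, and keep facing up.
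\end{itemize}
When facing down, let $P$ be the previous frame, and let $p'$ be the largest index $p'\leq q$ with $\theta_{p'}\leq y^-$. By (F1), $p'\leq p$.
\begin{itemize}
\item \emph{Downward extension.} If $p'>q_P$, move through $(q,D_qT)$ to $(p',D_qT)$. Replace the last frame with $(p',q,D_qT,T)$, and face up.
\item \emph{Merge.} If $p'\leq q_P$, do not move. Replace the last two frames with $(p_P,q,S_P,T)$, and keep facing down.
\end{itemize}

\begin{lemma}\label{lem:step}
Every step follows a path and produces an ascending list of frames. Let $w$ and $w'$ be the widths of the last frame before and after the step.
\begin{enumerate}
\item An extension shrinks neither $[p,q]$ nor $[y^-,y^+]$, and it makes at most $w'$ switches.
\item A jump makes at most $2w+2(i-q)$ switches.
\item In a merge, $w\geq1$ and $w'\geq w_P+w+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Upward extension.} The move is allowed by the choice of $q'$. The mirror image of Lemma \ref{lem:mono} gives $D_{q'}T'\dn D_qT\dn S$. This proves (F2) and shows that $y^-$ does not increase, while $y^+$ is unchanged. For $j\in(q,q']$ we have $|D_{q'}T'|\leq\rho_{q'}\leq\rho_j<\theta_j\leq y^+$, which proves (F1). Condition (F3) follows from $u\leq q'+y^+<\pi_{q'+1}$. Conditions (L1)--(L3) are unaffected. The number of switches is $y^+-|S|+q'-p\leq w'$.

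\emph{Downward extension.} Since $\theta_{p'}\leq y^-\leq\rho_q\leq\rho_{p'}$, the index $p'$ is rising. By (L3), no index in $(p',p]$ is falling. The mirror image of the previous argument therefore gives a frame and the stated bounds. Condition (L1) holds by the choice of $p'$, and (L2) and (L3) pass to the smaller interval $(q_P,p']$.

\emph{Jump.} Every rising $j>q$ satisfies $\theta_j\leq\rho_j\leq\rho_p\leq y^+$. Thus $i\leq q'$, the state $(i,T')$ is reached, and (L2) holds. Conditions (L1) and (L3) hold by the choice of $i$. Since $i$ is rising and $i+1$ is not, \eqref{rho} gives $\pi_i<i+\rho_i\leq\pi_{i+1}$, so $(i,R_i)$ is a core. The members of $R_i$ have pivots above $\pi_i\geq u$. Hence $R_i\subseteq T'$, and Lemma \ref{lem:rest} lets the members of $T'\setminus R_i$ switch one after another. As $\rho_i\geq\rho_q-(i-q)\geq y^--(i-q)$, the number of switches is
\[
(y^+-|S|)+(i-p)+(y^+-\rho_i)\leq2w+2(i-q).
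\]

\emph{Merge.} The new values of $y^-$ and $y^+$ are $y^-$ and $y_P^+$, and $y^-\leq y^+\leq y_P^-\leq y_P^+$ by \eqref{nested}. So (F1) is inherited on $(p_P,q_P]$ and $(p,q]$. On $(q_P,p]$, it follows from (L2) and $p'\leq q_P$. Condition (F2) follows from \eqref{nested}, and (F3) follows from $u_P<l$. The relation to any earlier frame involves only $p_P$ and $S_P$, so it is unchanged. Finally, $q_P<p$ gives $w'\geq w_P+w+1$, and $y^-<\theta_p\leq|S|\leq y^+$ gives $w\geq1$.
\end{proof}

\begin{proposition}\label{prop:path}
From every core, there is a path of length at most $n^2+5n$, made of $O(n)$ runs, with the following property or its mirror image. Its last run goes from a state $(q,T)$ through $(q,S'),(q-1,S'),\ldots,(p,S')$. Every state reachable from $(p,S')$ has between $p$ and $q$ coordinators playing $\A$, and its level lies between $p+|S'|$ and $q+|T|$.
\end{proposition}
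\begin{proof}
Order tied agents so that the core is $(i,R_i)$, and apply the procedure. Call an extension \emph{idle} if it does not change the width. Keep a counter $\sigma$, which is set to $-1$ at the start and after each jump or merge. An idle extension raises $\sigma$ by one, and any other extension sets it to zero. Stop when $\sigma=2$.

The sum of the widths never decreases, and it increases at each merge and each non-idle extension. So there are at most $n$ such steps. The smallest interval containing $[p,q]$ for all listed frames never shrinks, and a jump lengthens it by $i-q\geq1$. So there are at most $n$ jumps, and their terms $2(i-q)$ sum to at most $2n$. At most three idle extensions occur in a row. The procedure therefore stops after $O(n)$ steps, each consisting of at most two runs.

Set aside the terms $2(i-q)$, and charge the remaining switches of each step to the frame that is last when the step begins. A frame inherits the charges of the frames that it replaces. We claim that the last frame carries at most $w^2+\sigma w$, and that any other frame $P$ carries at most $w_P^2+3w_P$. By Lemma \ref{lem:step}, idle extensions and jumps preserve the claim. A non-idle extension preserves it because $w^2+w+w'\leq w'^2$. For a merge, put $z=w'-w_P\geq w+1\geq2$. Then
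\[
w'^2-w'=w_P^2+(2z-1)w_P+z(z-1)\geq(w_P^2+3w_P)+(w^2+w),
\]
as required. Since the widths sum to at most $n$, the path has length at most $n^2+3n+2n$.

The last three steps are extensions, and the last two are idle. By symmetry, let their directions be down, up, and down. They end at states $(p,S)$, $(q,T)$, and $(p,S')$, where $T=U_pS$ and $S'=D_qT$. Idleness gives
\[
|S|=|S'|=y^-,\qquad |T|=|U_pS'|=y^+,\qquad \theta_p\leq y^-,\qquad\theta_{q+1}>y^+ .
\]
Continue the last run by an arbitrary path. Until a coordinator outside $(p,q]$ switches, Lemma \ref{lem:cap} and its mirror image keep the number of $\A$-playing anticoordinators in $[y^-,y^+]$. The level then stays in $[p+y^-,q+y^+]$. But $\pi_p<p+y^-$ and $q+y^+<\pi_{q+1}$, so no such coordinator ever switches.
\end{proof}

\subsection{Proving the upper bounds}
\begin{proof}[Proof of Theorem \ref{thm:upper}]
Follow the path of Lemma \ref{lem:core} and then that of Proposition \ref{prop:path}. This takes at most $n^2+9n$ switches. By symmetry, assume that the last run goes down.

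For the first statement, a recurrent state is reachable from $(p,S')$, and by Lemma \ref{lem:core} so is a recurrent core. This core is a relabeling of $(i,R_i)$ for some $i\in[p,q]$. Stop the last run at $(i,S')$ and apply Lemma \ref{lem:rest}. At most $n$ further switches lead to a relabeling of $(i,R_i)$, which is recurrent.

For the second statement, the states reachable from $(p,S')$ are exactly those of $\cO$. The last run therefore joins the highest and lowest levels of $\cO$. Suppose that the given agent has not switched along the path. Since she wanders, she abandons her present strategy at some level of $\cO$. By \eqref{rule}, the levels at which she does so form a half-line. Hence she is unsatisfied at one end of the last run. Stop there and activate her.

Both paths consist of $O(n)$ runs. For random activation, divide the agents into at most $k+1$ classes by type, with the given agent in a class of her own. Consider a run of length $m$ in which $m_\alpha$ agents of class $\alpha$ switch. The $i$th-from-last of these $m_\alpha$ switches can be made by any of at least $i$ interchangeable agents. The next $m$ activations thus reproduce the run, up to permutations within classes, with probability at least
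\[
\frac{\prod_\alpha m_\alpha!}{n^m}\geq\frac{m!}{(k+1)^mn^m}\geq(k+1)^{-m}e^{-n}.
\]
So from every relevant state, the goal is achieved within $n^2+10n$ steps with probability at least $(k+1)^{-n^2-10n}e^{-O(n^2)}\geq k^{-n^2}e^{-O(n^2)}$. Repeated attempts give the bound on the expectations.
\end{proof}

\section{Lower bounds}\label{sec:lower}
\begin{theorem}\label{thm:lower}
\leavevmode
\begin{enumerate}
\item For all large $n$, there are a population of $n$ agents, a state in a minimal invariant set, and an agent wandering in that set who switches on no path from this state of length less than $n^2-O(n^{3/2})$.
\item For every $\epsilon>0$, there is $k_0$ such that $\cW(n,k)\geq k^{(1-\epsilon)n^2}$ whenever $n\geq k\geq k_0$. Populations with $O_\epsilon(n/k)$ coordinators achieve this bound.
\item For every $\epsilon>0$, there is $k_0$ such that $\cE(n,k)\geq k^{(1/4-\epsilon)n^2}$ whenever $n\geq k\geq k_0$. Populations whose only minimal invariant set is a single equilibrium achieve this bound.
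\end{enumerate}
\end{theorem}

Theorems \ref{thm:upper} and \ref{thm:lower} together answer the question in the title.

\begin{corollary}
As $k\to\infty$, uniformly in $n\geq k$, we have $\cW(n,k)=k^{(1+o(1))n^2}$. For every sufficiently large fixed $k$, both $\cW(n,k)$ and $\cE(n,k)$ are $e^{\Theta(n^2)}$.
\end{corollary}

\subsection{A population with two ladders}
Take an odd integer $K\geq11$, an integer $d\geq1$, and a multiple $s\geq3$ of $d$. Put
\[
c=d+1+K,\qquad b=s+2c,\qquad f_j=\lceil j/2\rceil s,
\]
and let $n\geq(K+2)s+5c$. In this section, levels and pivots are measured from the reference level
\[
A_0=(K+1)s/2+(K-1)/2+b,
\]
and we write $a=A-A_0$. The population has four parts.
\begin{itemize}
\item \emph{Ladders.} The upper ladder has $(K+1)s/2$ anticoordinators, and the lower ladder has $(K-1)s/2$. Each ladder is numbered $v=1,2,\ldots$ and cut into \emph{sections} of $s$ consecutive agents. The upper sections are labeled $1,3,\ldots,K$ and the lower sections $2,4,\ldots,K-1$, so section $j$ ends with number $f_j$. Agent $v$ of section $j$ has pivot $\pm(d\lceil v/d\rceil+j-1)$, with the plus sign in the upper ladder.
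\item \emph{Gates.} For $j=1,\ldots,K$, gate $j$ is a coordinator with pivot $\pm(f_j+d+j)$, with the plus sign for odd $j$. We denote the pivot of gate $K$ by $a^*$.
\item \emph{Drivers.} These are $d+1$ coordinators with pivot $0$.
\item \emph{Reservoir.} The remaining agents, of whom there are at least $2b$, are anticoordinators with pivot $0$.
\end{itemize}
There are $c$ coordinators and at most $Ks/d+K+2$ types. After adding $A_0$, all pivots lie in $[1,n-1]$. The absolute value $\nu$ of the pivot of agent $v$ in section $j$ satisfies
\begin{equation}\label{pivots}
v\leq\nu\leq v+d+j-2\leq v+c .
\end{equation}
The purpose of the gates is that section $j$ can be explored only with the help of the drivers and $j-1$ gates, while gate $j$ is reached only after section $j$ has been explored.

An agent with a nonzero pivot is \emph{home} if she plays the strategy that satisfies her at level $0$, and \emph{away} otherwise. Home is $\A$ for the upper ladder and the even gates, and $\B$ for the lower ladder and the odd gates. Let $g$ and $h$ count the away agents in the upper and lower ladders. Let $x+(K-1)/2$ be the number of $\A$-playing coordinators, and let $r+b$ be the number of $\A$-players in the reservoir. Then
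\begin{equation}\label{level}
a=x+r+h-g .
\end{equation}
Note that $|x|\leq c$, and that any two values of $x$ differ by at most $c$. Every argument below for the upper ladder applies to the lower ladder after reversing signs and exchanging $g$ and $h$.

\begin{lemma}\label{lem:drift}
If $a\neq0$, the unsatisfied agents whose switch would lower $|a|$ outnumber those whose switch would raise it by at least $s$. At every core, $a=0$ and all agents with nonzero pivots are home.
\end{lemma}
\begin{proof}
Let $a\geq1$. All $b+r+h=b+a-x+g$ of the $\A$-players in the reservoir and the lower ladder are unsatisfied, whereas at most $g+c$ agents would switch to $\A$. The difference is at least $b-2c=s$. In particular, some anticoordinator is unsatisfied. The case $a\leq-1$ is symmetric, since at least $b-r$ reservoir agents play $\B$. Hence cores have level $0$, where every away agent is unsatisfied.
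\end{proof}

\begin{lemma}\label{lem:reach}
Level $a^*$ is reachable from every state, and gate $K$ wanders in every minimal invariant set.
\end{lemma}
\begin{proof}
Reach a core, switch all drivers to $\B$, and restore level $0$ using the reservoir. We proceed in stages $j=1,\ldots,K$. In stage $j$, the \emph{working} coordinators are the drivers and gates $1,\ldots,j-1$, so there are $d+j$ of them.

An upper half-swing begins at level $0$ with all working coordinators playing $\B$. The away ladder agents are the first $g$ upper and the first $h$ lower ones. They include all sections before $j$ and no agent of a section after $j$. The half-swing has four parts.
\begin{enumerate}
\item Upper agents $1,\ldots,g$ switch to $\A$ in this order, as \eqref{pivots} allows.
\item The drivers and then gates $1,\ldots,j-1$ switch to $\A$. Gate $i$ acts at level $g+d+i$, which is at least her pivot. If $j$ is odd and $g=f_j$, the level now equals the pivot of gate $j$. In that case she switches too, and we replace $j$ with $j+1$, or stop if $j=K$.
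\item Let $g'=g+1$ if upper agent $g+1$ exists and belongs to section $j$, and let $g'=g$ otherwise. Upper agents $g',\ldots,1$ switch to $\B$ in this order. Agent $v$ acts at level $g+d+j-g'+v\geq v+d+j-1$, which exceeds her pivot.
\item The reservoir brings the level back to $0$.
\end{enumerate}
Here $g$ denotes the value at the start of the half-swing. All working coordinators now play $\A$, so the mirror image of this half-swing can follow. We alternate the two.

At the end of each half-swing $|g-h|\leq s$. The value $r=g-h-x$ required in the fourth part thus lies in $[-b,b]$, so the reservoir suffices. Each full swing adds an agent of the current section or ends the stage. Eventually the level reaches $a^*$ and gate $K$ switches. Every minimal invariant set contains a core, and hence this entire path from that core.
\end{proof}

\subsection{The swings cannot be avoided}
Call a state \emph{calm} if $a=0$ and every agent whose pivot has absolute value at least $s$ is home. Cores are calm. In this subsection, we consider a trajectory that starts from a calm state, under an arbitrary activation sequence. Let $G(t)$ and $H(t)$ be the maxima of $g$ and $h$ up to time $t$. Initially both are less than $s$.

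At a nonnegative level, no agent of the reservoir or the lower ladder switches to $\A$. So if $a(t)\geq0$ and $t_0\leq t$ is the last time at level $0$, then $r+h$ does not increase on $[t_0,t]$. By \eqref{level},
\begin{equation}\label{key}
a(t)+g(t)\leq g(t_0)+x(t)-x(t_0).
\end{equation}
Consequently, at all times,
\begin{equation}\label{ceiling}
a+g\leq G+c .
\end{equation}
Call a time \emph{high} if $a\geq G\geq s$, and \emph{low} if $-a\geq H\geq s$.

\begin{lemma}\label{lem:swings}
Suppose that the trajectory reaches level $a^*$. Up to the first such time, there are disjoint time intervals $I_3,\ldots,I_K$ such that $I_j$ contains an alternating sequence of $2s-1$ high and low times, and $G+H\geq(j-1)s$ throughout $I_j$.
\end{lemma}
\begin{proof}
Let $v\geq s$ be the number of an upper agent in section $j$, and suppose that $g$ first equals $v$ at time $t_v$. The first agent with the same pivot $\nu$ as agent $v$ has number $v_0=d\lceil v/d\rceil-d+1$, and $\nu=v_0+d+j-2$. At time $t_v$, at least $v-v_0+1$ upper agents numbered $v_0$ or higher are away. Their pivots are at least $\nu\geq s$, so they were initially home.

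Let $t'_v\leq t_v$ be the time just after the latest departure of one of them. Then $a(t'_v)\geq\nu\geq v$ and $g(t'_v)\geq v-v_0+1$. If $t''_v<t'_v$ is the last preceding time at level $0$, then \eqref{key} gives
\begin{equation}\label{record}
x(t'_v)-x(t''_v)\geq d+j+\bigl(v-1-g(t''_v)\bigr)\geq d+j .
\end{equation}
The drivers contribute at most $d+1$ to the left side. Thus at least $j-1$ gates have left home by time $t_v$. The same holds for the lower ladder.

We next show that the gates first leave home in the order $1,2,\ldots$. Suppose that exactly gates $1,\ldots,J$ have left so far, and that the level equals the pivot of a gate $j>J$, say with $j$ odd. By \eqref{key},
\[
f_j+d+j\leq G+d+1+J\leq G+d+j .
\]
Hence $G\geq f_j$, and \eqref{record} with $v=f_j$ forces $J=j-1$. A gate cannot leave home before the level has reached her pivot, so the order follows by induction. We have also shown that the maximum of the corresponding ladder reaches $f_j$ no later than the level reaches the pivot of gate $j$.

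Now fix an odd $j\geq3$; even $j$ are symmetric. By the above, $t_v$ exists for all $s$ numbers $v$ in section $j$. It falls in the period during which exactly gates $1,\ldots,j-1$ have left home. During this period $H=f_{j-1}$, since a larger value would require $j$ gates.

Only $d+j$ coordinators can have switched by then, so equality holds throughout \eqref{record}. Thus $g(t''_v)=v-1$, and gate $j-1$ plays $\B$ at $t''_v$ and $\A$ at $t'_v$. It follows that both times lie in the same period, that
\[
t_{v-1}\leq t''_v<t'_v\leq t_v,
\]
and that $t'_v$ is high. For consecutive numbers $v-1$ and $v$ in the section, gate $j-1$ switches to $\B$ between $t'_{v-1}$ and $t''_v$. She does so at a level below $-f_{j-1}=-H$, which gives a low time. Let $I_j$ extend from the first to the last of the $s$ times $t'_v$. On $I_j$ we have $G+H\geq f_j-s+f_{j-1}=(j-1)s$.
\end{proof}

We now show that most switches in these swings must be made by an agent whose pivot is close to the current level. For the rest of this subsection and the next, assume that
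\begin{equation}\label{size}
14Kc\leq s,\qquad n\leq2Ks .
\end{equation}
The \emph{slack} of an activation is the distance between the pivot of the active agent and the level before she acts. An activation is \emph{tight} if the agent belongs to a ladder, $|a|\geq s$, and the slack is at most $14Kc$.

\begin{lemma}\label{lem:tight}
A trajectory from a calm state to level $a^*$ contains at least $N=(K-9)^2s(s-2)$ tight activations.
\end{lemma}
\begin{proof}
Let $t_1<t_2$ be high times with a low time between them, and let $t_0\in(t_1,t_2)$ be the last time before $t_2$ at level $0$. Write $G=G(t_2)$ and $m=G-2c$. By \eqref{ceiling}, $g\leq c$ at both $t_1$ and $t_2$. Since $r+h$ does not increase on $[t_0,t_2]$, \eqref{level} gives
\begin{equation}\label{floor}
a+g\geq G-c\qquad\text{on }[t_0,t_2].
\end{equation}
In particular, $g(t_0)\geq G-c$. Also, by \eqref{pivots} and \eqref{ceiling}, no upper agent numbered above $G+c$ has been away up to time $t_2$.

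Choose $m$ upper agents who are home at $t_1$ and away at $t_0$, and order them by their last departures before $t_0$. After the $i$th of these departures, $g\geq i$. By \eqref{ceiling}, it was made at a level of at most $G+c-i+1$. The pivots of the chosen agents sum to at least $m(m+1)/2$. The total slack of these switches is therefore at most
\[
m(G+c+1)-m(m+1)=3cm .
\]

Next choose $m$ upper agents who are away at $t_0$ and home at $t_2$, and order them by their last returns before $t_2$. After the $i$th of these returns, $g\leq G+c-i$. By \eqref{floor}, it was made at a level of at least $i-2c-1$. The chosen agents have distinct numbers not exceeding $m+3c$, so their pivots sum to at most $\sum_{i=1}^m(i+4c)$. The total slack of these switches is at most $7cm$.

In each of the two families, at most $m/(2K)\leq s$ switches have slack above $14Kc$, and at most $2s$ are made by agents numbered below $2s$. All the others are tight by \eqref{size}. Hence at least $2(G-4s)$ tight activations of upper agents occur between $t_1$ and $t_2$. The symmetric statement holds for two low times.

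The alternating sequence in $I_j$ has at least $s-2$ pairs of successive high times and at least $s-2$ pairs of successive low times. So $I_j$ contains at least $2(s-2)(j-9)s$ tight activations. Summing over $j=10,\ldots,K$ proves the lemma.
\end{proof}

\subsection{Random activation}
Tight activations are unlikely for two reasons: few agents qualify, and the level rarely stays far from $0$. We combine both in one exponential drift estimate, a standard technique \cite{hajek}. Put $\Lambda=n/(1920K^3c)$.

\begin{proposition}\label{prop:random}
Assume \eqref{size} and $\Lambda\geq1$, and let $n$ be sufficiently large in terms of $K$. Under random activation from a calm state,
\[
\mathbb P\bigl(a(t)\geq a^*\bigr)\leq e^n\Lambda^{-N}\qquad\text{for all }t\geq0 .
\]
\end{proposition}
\begin{proof}
Let $\eta=1/(4K)$, $M=e^{\eta s}$, and $V=M+e^{\eta|a|}$. Primes denote values after one step, and the one-step expectations below are conditional on the present state. If $a\neq0$, Lemma \ref{lem:drift} shows that the expected change of $|a|$ is at most $-s/n\leq-2\eta$. Since $e^z\leq1+z+z^2$ for $|z|\leq1$,
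\begin{equation}\label{expdrift}
\mathbb E\,e^{\eta|a'|}\leq(1-\eta^2)e^{\eta|a|}\quad\text{if }a\neq0,\qquad e^{\eta|a'|}\leq2\quad\text{if }a=0 .
\end{equation}

\emph{Step 1: one attempt.} Let $\xi$ indicate that the next activation is tight. If $|a|\geq s$, then \eqref{pivots} and \eqref{size} show that at most $30Kc$ agents would make it tight. In this case $e^{\eta|a|}\geq V/2$ and $V'\leq2V$, so
\[
\mathbb E\bigl[\Lambda^{\xi}V'\bigr]\leq\Bigl(1-\frac{\eta^2}{2}+\frac{60Kc\Lambda}{n}\Bigr)V=V .
\]
If $|a|<s$, then $\xi=0$ and $\mathbb E\,V'\leq(1+1/M)V$. Start at level $0$, where $V$ is smallest, and let $N_t$ count the tight activations up to time $t$. For $t\leq M$, we obtain $\mathbb E\,\Lambda^{N_t}\leq(1+1/M)^t\leq e$. By Lemma \ref{lem:tight} and Markov's inequality, a calm state leads to level $a^*$ within $M$ steps with probability at most $e\Lambda^{-N}$.

\emph{Step 2: returning to a calm state.} By the drift of $|a|$, the expected time to reach level $0$ from any state is at most $2Kn$. So level $0$ is reached within $n^2$ steps, except with probability at most $2K/n$. Consider the $2n^2$ steps that follow such a visit. By \eqref{expdrift}, the expectation of $e^{\eta|a|}$ grows by at most one per step. Hence $|a|<s$ throughout, except with probability at most $(2n^2+1)^2/M$.

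Every agent is activated during the first $n^2$ of these steps, except with probability at most $ne^{-n}$. Level $0$ is visited during the remaining $n^2$ steps, except with probability at most $2K/n$. If all these events occur, that visit is to a calm state. Indeed, while $|a|<s$, an agent whose pivot has absolute value at least $s$ is home from her first activation onward. Since $M\geq e^{n/(8K^2)}$, for large $n$ every state leads to a calm state within $3n^2$ steps with probability at least $1/2$.

\emph{Step 3: conclusion.} Either no calm state occurs in $[t-M,t]$, which is impossible for $t\leq M$, or Step 1 applies from one of at most $M+1$ starting times. Thus
\[
\mathbb P\bigl(a(t)\geq a^*\bigr)\leq2^{-\lfloor M/(3n^2)\rfloor}+(M+1)e\Lambda^{-N}.
\]
As $\Lambda^N\leq n^{n^2}$ and $e^{n/(8K^2)}\leq M\leq e^{n/4}$, the right side is at most $e^n\Lambda^{-N}$ for large $n$.
\end{proof}

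\subsection{Proving the lower bounds}
\begin{proof}[Proof of Theorem \ref{thm:lower}]
For the first two statements, start from a core in a minimal invariant set. Gate $K$ wanders in this set by Lemma \ref{lem:reach}, and she cannot switch before the level reaches $a^*$.

\emph{1)} Take $d=1$, an odd $K\in[\sqrt n-2,\sqrt n]$, and $s=\lfloor(n-5c)/(K+2)\rfloor$. Between neighboring high and low times in $I_j$, the level changes by at least $(j-1)s$. By Lemma \ref{lem:swings}, every path to level $a^*$ has length at least
\[
\sum_{j=3}^K2(s-1)(j-1)s=(K^2-K-2)s(s-1)=n^2-O(n^{3/2}).
\]

\emph{2)} Fix an odd $K\geq11$ with $(K-9)^2/(K+2)^2>1-\epsilon/2$. Let $d=\lceil2n/k\rceil$, so that $c\leq(K+4)n/k$. Let $s$ be the largest multiple of $d$ with $(K+2)s+5c\leq n$. As $k\to\infty$, uniformly in $n\geq k$,
\[
s=(1-o(1))\frac{n}{K+2},\qquad\Lambda\geq k^{1-o(1)},\qquad N\geq(1-\epsilon/2-o(1))n^2 .
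\]
For large $k$, the hypotheses of Proposition \ref{prop:random} hold, and there are at most $k/2+K+2\leq k$ types. By a union bound, the level stays below $a^*$ for $\frac12e^{-n}\Lambda^N$ steps with probability at least $1/2$. The expected time to reach $a^*$ is thus at least $\frac14e^{-n}\Lambda^N$, which exceeds $k^{(1-\epsilon)n^2}$ for large $k$.

\emph{3)} Take the population of the second part with $n'=\lfloor n/2\rfloor$ agents and at most $k'=\min\{k,n'\}$ types. Add $n-n'$ copies of gate $K$, and call them, together with that gate, the \emph{crowd}. This adds no type, and the size of the crowd exceeds every unshifted pivot. So once the whole crowd plays $\A$, we can switch all coordinators to $\A$ and all anticoordinators to $\B$. The resulting state is an equilibrium.

This equilibrium is reachable from every state. If $a\geq a^*$, the $\B$-players of the crowd can switch one after another. If $a<a^*$, its $\A$-players can do so, after which Lemma \ref{lem:reach} leads to level $a^*$ without activating the added agents. The equilibrium is therefore the only minimal invariant set, and it is reached almost surely.

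Now start from a core of the original population, with the added agents playing $\B$. Their activations change nothing until the level reaches $a^*$. The expected time to equilibrate is thus at least $k'^{(1-\epsilon)n'^2}$. Since $k'\geq(k-1)/2$, this is at least $k^{(1/4-\epsilon)n^2}$ for large $k$.
\end{proof}

\section{Revisiting Example \ref{ex}}
In Example \ref{ex}, $\theta_1=\theta_2=4$ and $(\rho_0,\rho_1,\rho_2)=(4,4,3)$. The cores are $(0,R_0)$, $(1,R_1)$, and $(2,R_2)$, and all three occur within the first two runs of Table \ref{tab}. By Lemma \ref{lem:core}, the all-$\B$ and all-$\A$ states are therefore reachable from every state. So the population has a single minimal invariant set, and all ten agents wander in it.

The table also illustrates the procedure of Section \ref{sec:upper}. Index $1$ is rising and index $2$ is not. The procedure jumps from $(0,R_0)$ to $(1,R_1)$ and then extends upward to level $6$. It merges its two frames, after which runs 2 to 8 are extensions that increase the width from $3$ to $10$. Run 9 and the following descent are idle, and the procedure stops with the level range $[0,10]$.

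\section{Conclusion}
We have determined how long a wandering agent can remain indistinguishable from a fixed one. In the worst case, revealing her takes $(1+o(1))n^2$ chosen activations, and $k^{(1+o(1))n^2}$ random ones as the number $k$ of types grows. A small group of coordinators causes this delay by slowly amplifying an oscillation among the anticoordinators. The same mechanism can postpone an almost sure equilibration for a superexponential time. A planner who chooses the order of activation is, in contrast, never more than quadratically many steps from a recurrent state.

The slow populations are finely tuned, and our lower bounds make no claim about typical thresholds. Two further questions remain open: the exact constant in the exponent of $\cE(n,k)$, which lies between $1/4$ and $1$, and the smallest number of types that allows waiting times of $e^{\Omega(n^2)}$.

\end{document}
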